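# ON THE STABLE NON-CLOSEDNESS OF THE ALGEBRAIC DIFFERENCE OF CONVEX SETS IN NONSEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In every nonseparable Hilbert space, and more generally in every Banach space with a quotient isomorphic to $\ell_p(\Gamma)$, $1<p<\infty$, $\Gamma$ uncountable, we construct two closed convex sets containing no lines whose algebraic difference cannot be made closed by replacing them with convex sets at finite Hausdorff distance. In every Banach space containing $\ell_1(\mathfrak c)$, for instance in $\ell_\infty$, we construct a closed convex cone whose difference with every bounded convex set having interior points is not closed. Consequently, such a space contains a bounded closed convex set which is not proximinal for any equivalent norm. We also show that in nonreflexive spaces, and in nonseparable Hilbert spaces, the failure of the subdifferential sum rule can survive all perturbations of at most linear growth.

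## 1. INTRODUCTION AND NOTATIONS

Strict separation, the existence of nearest points and the existence of Lagrange multipliers all depend on the closedness of the algebraic difference $C_1-C_2$ of two closed convex sets. The classical sufficient condition is due to Dieudonné [7]. In a reflexive space, Adly, Ernst and Théra [1, Theorem 2.1] proved that $C_1-C_2$ is closed when

a) $C_1^\infty\cap C_2^\infty=\{0\}$, and

b) one of the two sets is well-positioned.

The same authors asked when closedness survives small uniform perturbations of the sets. For sets without lines in a reflexive space, whose difference is a proper closed subset, their answer [1, Theorem 3.1] is the condition

$$\lim_{r\to\infty}\mathrm d(C_1\setminus r\mathbb B_X,\;C_2\setminus r\mathbb B_X)=\infty. \tag{1.1}$$

Thus, when (1.1) fails, closedness can be destroyed by an arbitrarily small change of the data. This article deals with the opposite question: *if the difference is not closed, can a small change of the data make it closed?* A positive answer would mean that closedness hypotheses are harmless for data known only approximately.

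A *uniform perturbation of size $\rho$* of a convex set $C$ is a convex set $C'$ such that

$$C'\subseteq C+\rho\mathbb B_X,\qquad C\subseteq C'+\rho\mathbb B_X. \tag{1.2}$$

We require neither that $C'$ be closed nor that $\rho$ be small.

In finite dimension the answer is positive (Proposition 3.1). Our main result (Theorem 3.1) shows that in general it is negative, even in Hilbert space: *every nonseparable Hilbert space contains two closed convex sets such that no uniform perturbations of them, of any size, have a closed difference.* The sets can be chosen to satisfy either one of the conditions a) and b). The version with b) holds in every space having a nonseparable $\ell_p$-space, $1<p<\infty$, as a quotient.

Outside the reflexive setting, a), b) and (1.1) may all hold, and yet no choice of a bounded body as second set may give a closed difference. Namely (Theorem 2.1), *every Banach space containing $\ell_1(\mathfrak c)$ contains a well-positioned closed convex cone $K$ such that $K-D$ is not closed for any bounded convex set $D$ with nonempty interior.* Here $K$ is kept fixed. Both theorems apply to $\ell_\infty$, to $L_\infty[0,1]$ and to the space of measures $C[0,1]^*$.

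Two technical lemmas are proved in Section 4. Section 5 gives applications to nearest points and to the sum rule.

The closest earlier results known to us are of three kinds.

- Borwein and Moors [2], and Dinh and Pham [8], obtain generic closedness of linear images of convex cones and sets in finite dimension. They perturb the linear map, not the sets.
- Edelstein and Thompson [9] found a bounded convex body in $c_0$ in which no exterior point has a nearest point. Read [14], and Kadets, López, Martín and Werner [12], constructed norms without proximinal subspaces of codimension two. Kaufman [13] showed how the set of points having a nearest point in a subspace of a separable space can be prescribed by renorming. Each of these constructions concerns one suitably chosen norm. In Theorem 5.1 a single set fails to be proximinal for all equivalent norms.
- Ernst and Théra [10] proved that the usual qualification condition for the sum rule is necessary in a certain sense. Theorem 5.2 concerns a different question, namely whether the rule can be recovered by perturbing the two functions.

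The construction of Section 3 starts from an observation in [1, §3.2]: the difference of two linearly bounded sets may contain a line. We use uncountably many such lines, together with the Borwein–Preiss variational principle [3]. Section 2 uses Day's stabilization argument [4]. Both constructions need uncountability, and we do not know whether the conclusion of Theorem 3.1 can hold in a separable space.

All Banach spaces are real, and "contains" means "has a subspace isomorphic to". We use the following notations.

i) $|\cdot|$ is the norm, $\mathbb B_X$ the closed unit ball, $X^*$ the dual of $X$, and $\mathfrak c$ the cardinality of the continuum.

ii) $C^\infty$ is the recession cone of a closed convex set $C$, and $l(C)=C^\infty\cap(-C^\infty)$. The set $C$ is *linearly bounded* if $C^\infty=\{0\}$.

iii) $C$ is *well-positioned* if, for some $x_0\in X$ and $g\in X^*$, one has $|x-x_0|\le\langle g,x-x_0\rangle$ on $C$. Such a set contains no lines.

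iv) $\ell_\infty^c(\Gamma;F)$ is the space of bounded, countably supported functions from $\Gamma$ to a Banach space $F$, with the supremum norm. We omit $F$ when $F=\mathbb R$. The characteristic function of $\{\gamma\}$ is $1_\gamma$.

Three elementary facts will be used repeatedly.

**(F1)** If $S$ is closed and convex and $\mathbb Rv\subseteq S+\rho\mathbb B_X$, then $v\in l(S)$. Indeed, let $s\in S$ and $t\in\mathbb R$, and take $s_n\in S$ with $|s_n-ntv|\le\rho$. Then $(1-\frac1n)s+\frac1ns_n\to s+tv$.

**(F2)** A bounded linear surjection $q$ between Banach spaces is open. Hence a set $T$ is closed if and only if $q^{-1}(T)$ is closed.

**(F3)** Given $e\ne0$, choose $g\in X^*$ with $\langle g,e\rangle>|e|$ and put $P_e=\{x:|x|\le\langle g,x\rangle\}$. This is a closed convex cone, and its subsets are well-positioned. If $B$ is bounded, then $B+se\subseteq P_e$ for all large $s$.

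## 2. A WELL-POSITIONED CONE AND ITS DIFFERENCES WITH BOUNDED BODIES

**Theorem 2.1.** *Let $X$ be a Banach space containing $\ell_1(\mathfrak c)$. There is a well-positioned closed convex cone $K\subset X$ such that, for every bounded convex set $D\subset X$ with nonempty interior, $K-D$ is not closed.*

*Proof of Theorem 2.1:* We first construct a cone in an auxiliary space $E$, and then transfer it to $X$.

*Step 1: the auxiliary cone.*

Split a set $\Gamma$ of cardinality $\aleph_1$ into uncountable subsets $\Gamma_1,\Gamma_2,\dots$, and put $n(\gamma)=n$ for $\gamma\in\Gamma_n$. Let

$$E=\ell_\infty^c(\Gamma)\times\ell_\infty^c(\Gamma;\ell_1)\times\mathbb R,$$

with the maximum norm. For $a=(a_j)_{j\ge1}\in\ell_1$, set

$$\sigma(a)=\sum_j a_j,\qquad c(a)=\sum_j\frac{|a_j|}{j}.$$

Define

$$K_0=\Big\{(z,w,t)\in E:\ z_\gamma=n(\gamma)\,\sigma(w_\gamma)\ \ \forall\gamma\in\Gamma,\quad t\ge\sum_{\gamma}c(w_\gamma)\Big\}.$$

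The function $w\mapsto\sum_\gamma c(w_\gamma)$ is a supremum of continuous seminorms, so $K_0$ is a closed convex cone. Observe that a nonzero coordinate $z_\gamma$ always has a positive cost $c(w_\gamma)$, and that this cost can be arbitrarily small.

*Step 2: if $D\subset E$ is bounded and convex with nonempty interior, then $S=K_0-D$ is not closed.*

Suppose that $S$ is closed. After a translation, $r\mathbb B_E\subseteq D\subseteq\rho\mathbb B_E$ for some $r,\rho>0$. Put $R=\rho+1$ and fix an integer $n\ge R/r$. Let $Q$ be the closed ball of radius $R$ of $\ell_\infty^c(\Gamma_n)$, regarded as a subset of $\ell_\infty^c(\Gamma)$. Define

$$h(z)=\inf\{t:(z,0,t)\in S\},\qquad z\in Q.$$

Clearly $h\ge-\rho$. We claim that $h\le0$. Let $z\in Q$ have support $\{\gamma_1,\gamma_2,\dots\}$, and let $(e_j)$ be the unit vectors of $\ell_1$. Put $w_{\gamma_i}=(z_{\gamma_i}/n)e_{j_i}$, and $w_\gamma=0$ elsewhere. Then $|w|\le r$, and

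$$t:=\sum_\gamma c(w_\gamma)\le r\sum_i\frac1{j_i}$$

is as small as we wish for a suitable choice of the $j_i$. Since $(z,0,t)=(z,w,t)-(0,w,0)\in S$, the claim follows.

Thus $h$ is a bounded convex function on $Q$. By Lemma 4.1 (Section 4), there are $z^0\in Q$ and a countable set $\Delta$, containing the support of $z^0$, such that

$$h(z^0+R1_\gamma)=h(z^0)=:t_0\qquad\forall\gamma\in\Gamma_n\setminus\Delta.$$

Fix such a $\gamma$. As $S$ is closed, there is $(z,w,t)\in K_0$ with

$$d:=(z,w,t)-(z^0+R1_\gamma,0,t_0)\in D.$$

In particular $|z_\gamma-R|\le\rho$ and $|w_\gamma|\le\rho$. Hence $z_\gamma\ne0$, so $w_\gamma\ne0$ and $c_\gamma:=c(w_\gamma)>0$.

Replace the coordinates $z_\gamma$ and $w_\gamma$ by $0$, and $t$ by $t-c_\gamma$. The resulting point still belongs to $K_0$. Subtracting $d$ from it, we obtain

$$(z^0,0,t_0-c_\gamma)+v^\gamma\in S,\qquad v^\gamma=\big((R-z_\gamma)1_\gamma,\,-w_\gamma1_\gamma,\,0\big). \tag{2.1}$$

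The vectors $v^\gamma$ have norm at most $\rho$ and pairwise disjoint supports.

Since $\Gamma_n\setminus\Delta$ is uncountable, there is $\delta>0$ such that $c_\gamma\ge\delta$ for infinitely many $\gamma$. The set $S$ is stable under an increase of the last coordinate, so for these $\gamma$ we may replace $c_\gamma$ by $\delta$ in (2.1). Averaging over $m$ of them shows that $(z^0,0,t_0-\delta)$ is at distance at most $\rho/m$ from $S$. As $m$ is arbitrary, this point belongs to $S$. This contradicts $h(z^0)=t_0$.

*Step 3: transfer to $X$.*

The space $E$ has cardinality $\mathfrak c$. The operator $\ell_1(\mathbb B_E)\to E$ sending the unit vector of index $x$ to $x$ is surjective and not injective. Hence there are a closed subspace $Y\subseteq X$, a bounded linear surjection $q:Y\to E$ and a nonzero $e\in\operatorname{Ker}q$. Put

$$K_1=q^{-1}(K_0),\qquad K=K_1\cap P_e.$$

Let $D\subset X$ be bounded and convex with nonempty interior. After a translation, $0$ is interior to $D$. Then $q(D\cap Y)$ is bounded and convex with nonempty interior in $E$, and

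$$(K_1-D)\cap Y=q^{-1}\big(K_0-q(D\cap Y)\big).$$

By Step 2 and (F2), $K_1-D$ is not closed.

Take $x\notin K_1-D$ with $x=\lim(k_m-d_m)$, $k_m\in K_1$, $d_m\in D$. The sequence $(k_m)$ is bounded. By (F3), there is $s$ such that $k_m+se\in K$ for all $m$. Therefore $x+se$ lies in the closure of $K-D$. It does not lie in the larger set $K_1-D$, which is invariant under translation along $e$. $\square$

## 3. NON-CLOSEDNESS OF THE DIFFERENCE UNDER ALL UNIFORM PERTURBATIONS

We now allow both sets to be perturbed. We first record a situation in which closedness can be restored.

**Proposition 3.1.** *Let $C_1,C_2$ be nonempty closed convex subsets of a reflexive space $X$. Put $S=\overline{C_1-C_2}$, and let $q:X\to X/l(S)$ be the quotient map. Suppose that $q(C_1)$ and $q(C_2)$ satisfy (1.1); this is always the case when $\dim X<\infty$. Then, for every $\varepsilon>0$, there are closed uniform perturbations $C_{1,\varepsilon},C_{2,\varepsilon}$ of size $\varepsilon$ with $C_{1,\varepsilon}-C_{2,\varepsilon}=S$.*

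*Proof of Proposition 3.1:* We have $S=q^{-1}(q(S))$. Hence $q(S)$ is closed, contains no lines, and contains $\overline{q(C_1)}-\overline{q(C_2)}$. In finite dimension, a failure of (1.1) would give a common nonzero recession direction of $\overline{q(C_1)}$ and $\overline{q(C_2)}$, and therefore a line in $q(S)$. So the hypothesis holds in that case.

Put

$$C_{i,\varepsilon}=(C_i+\varepsilon\mathbb B_X)\cap q^{-1}\big(\overline{q(C_i)}\big).$$

These are closed uniform perturbations of size $\varepsilon$, and their difference is contained in $S$.

Conversely, let $x=\lim(a_n-b_n)$ with $a_n\in C_1$ and $b_n\in C_2$. By (1.1), $(qa_n)$ is bounded. Using reflexivity and Mazur's theorem, pass to convex combinations of the pairs $(a_n,b_n)$ so that $qa_n$ converges in norm to some $\alpha$. Then $qb_n\to\alpha-qx$. Choose $a_n'$ with $qa_n'=\alpha$ and $a_n'-a_n\to0$. For large $n$ we have $a_n'\in C_{1,\varepsilon}$ and $a_n'-x\in C_{2,\varepsilon}$. $\square$

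The next theorem shows that the conclusion fails without the hypothesis on $q(C_1)$ and $q(C_2)$, even if we accept any closed set as the difference.

**Theorem 3.1.** *Let $1<p<\infty$, let $\Gamma$ be uncountable, and let $X$ be a Banach space with a quotient isomorphic to $\ell_p(\Gamma)$. There are nonempty closed convex sets $C_1,C_2\subset X$ such that, for every $\rho>0$ and all uniform perturbations $C_1',C_2'$ of size $\rho$, the set $C_1'-C_2'$ is not closed. Moreover:*

i) *if $X=\ell_p(\Gamma)$, both sets can be chosen symmetric and linearly bounded;*

ii) *in every case, there is such a pair in which both sets are well-positioned.*

The idea is the following. The difference of our sets contains uncountably many independent lines, and a closed perturbed difference must retain their directions. This forces a nonseparable family of segments through each point of a certain closed convex set. A variational principle then produces a point through which there is no such family.

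### 3.1. Construction of the sets

Let $H=\ell_p(\Gamma\times\mathbb N^*)$ and $X_p=\ell_p(\Gamma)\oplus_pH$. The space $X_p$ is isometric to $\ell_p(\Gamma)$. Denote by $\pi:X_p\to H$ the second projection. Define

$$T=\Big\{x\in H:\ \sum_{\gamma,j}4^{-j}|x(\gamma,j)|\le1\Big\},\qquad (Vx)(\gamma)=\sum_{j\ge1}2^{-j}x(\gamma,j).$$

The set $T$ is closed, convex, symmetric and linearly bounded. The operator $V:H\to\ell_p(\Gamma)$ has norm at most $1$. Put

$$C_1=\{(Vx,x):x\in T\},\qquad C_2=\{0\}\times T. \tag{3.1}$$

These two sets are also closed, convex, symmetric and linearly bounded.

Given $\gamma\in\Gamma$ and $\lambda\in\mathbb R$, choose $j$ with $2^j\ge|\lambda|$. Then $x=\lambda2^j1_{(\gamma,j)}$ belongs to $T$, and $Vx=\lambda1_\gamma$. Consequently

$$\mathbb R\,(1_\gamma,0)\subseteq C_1-C_2\qquad\forall\gamma\in\Gamma. \tag{3.2}$$

**Lemma 3.1.** *Let $A_i\subseteq C_i+\rho\mathbb B_{X_p}$ for $i=1,2$, and let $x\in H$ satisfy $\ell_p(\Gamma)\times\{x\}\subseteq A_1-A_2$. Then the set*

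$$\{w\in H:\ x+w\text{ and }x-w\text{ belong to }\pi(A_1-A_2)\}$$

*is not separable.*

*Proof of Lemma 3.1:* Fix $\gamma\in\Gamma$ and $\lambda>6\rho$. Write

$$(0,x)=(y_1,x_1)-(y_2,x_2),\qquad(\lambda1_\gamma,x)=(\tilde y_1,\tilde x_1)-(\tilde y_2,\tilde x_2),$$

with $(y_i,x_i),(\tilde y_i,\tilde x_i)\in A_i$. Put $w=\tilde x_1-x_1=\tilde x_2-x_2$. Then

$$x+w=\tilde x_1-x_2,\qquad x-w=x_1-\tilde x_2,$$

so $w$ belongs to the set under consideration.

By (3.1), $|y_1-Vx_1|\le2\rho$ and $|y_2|\le\rho$. Since $y_1=y_2$, this gives $|Vx_1|\le3\rho$. In the same way $|V\tilde x_1-\lambda1_\gamma|\le3\rho$. Thus $|Vw-\lambda1_\gamma|\le6\rho$, and $(Vw)(\gamma)\ne0$.

Such a $w$ exists for every $\gamma\in\Gamma$. A separable subset of $\ell_p(\Gamma)$ is supported by a countable set, so the image of our set under $V$ is not separable. $\square$

### 3.2. Proof of Theorem 3.1, case i)

Let $C_1',C_2'$ be uniform perturbations of size $\rho$ of the sets (3.1), and suppose that $S=C_1'-C_2'$ is closed. We have $C_1-C_2\subseteq S+2\rho\mathbb B_{X_p}$. By (3.2) and (F1), the closed subspace $l(S)$ contains $\ell_p(\Gamma)\times\{0\}$. Hence

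$$S=\ell_p(\Gamma)\times G,$$

where $G=\pi(S)$ is a nonempty closed convex subset of $2T+2\rho\mathbb B_H$.

Apply Lemma 4.2 (Section 4) to the indicator function of $G$. It gives $\bar x\in G$ such that $\{w:\bar x\pm w\in G\}$ is separable. Lemma 3.1, with $A_i=C_i'$, says that this set is not separable. This contradiction proves i).

### 3.3. Proof of Theorem 3.1, case ii)

There is a bounded linear surjection $q:X\to X_p$. Since $\ell_p(\Gamma)$ is isometric to a proper quotient of itself, we may assume that $\operatorname{Ker}q$ contains some $e\ne0$. With $C_i$ as in (3.1), put

$$\widehat C_i=q^{-1}(C_i)\cap P_e.$$

These sets are closed, convex and well-positioned. By (F3), $q(\widehat C_i)=C_i$. Also, each $v\in\operatorname{Ker}q$ can be written $v=(v+se)-se\in\widehat C_1-\widehat C_2$ with $s$ large.

Suppose that uniform perturbations $A_i$ of $\widehat C_i$ have a closed difference. By (F1), $\operatorname{Ker}q\subseteq l(A_1-A_2)$, so

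$$A_1-A_2=q^{-1}\big(q(A_1)-q(A_2)\big).$$

By (F2), $q(A_1)-q(A_2)$ is closed. But $q(A_i)$ is a uniform perturbation of $C_i$, not necessarily closed. This contradicts §3.2. $\square$

**Remark 3.1.** Theorem 3.1 applies to every Banach space containing $\ell_1(\Gamma)$ with $\Gamma$ uncountable. Indeed, $\ell_1(\Gamma)$ maps onto $\ell_2(\Gamma)$. This surjection is $2$-summing by Grothendieck's theorem, and $2$-summing operators extend to any larger Banach space [6, Theorems 1.13 and 4.15]. The Dirac measures span $\ell_1(\mathfrak c)$ in $C[0,1]^*$, which embeds in $\ell_\infty$, and $\ell_\infty$ embeds in $L_\infty[0,1]$. So these three spaces satisfy the hypotheses of both Theorems 2.1 and 3.1.

## 4. PROOF OF THE TECHNICAL LEMMAS

The first lemma is not new. It is the argument by which Day [4] proved that $\ell_\infty^c(\Lambda)$ has no equivalent strictly convex norm when $\Lambda$ is uncountable; see also [5, §II.7]. We include it in the form used above.

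**Lemma 4.1.** *Let $Q$ be a closed ball centered at $0$ in $\ell_\infty^c(\Lambda)$, and let $h:Q\to\mathbb R$ be bounded and convex. There are $z^0\in Q$ and a countable set $\Delta$, containing the support of $z^0$, such that $h$ is constant on $\{z\in Q:z=z^0\text{ on }\Delta\}$.*

*Proof of Lemma 4.1:* Start with $Q_0=Q$ and $\Delta_0=\emptyset$. For $k\ge1$, put $M_k=\sup_{Q_{k-1}}h$ and choose $z^k\in Q_{k-1}$ with $h(z^k)\ge M_k-1/k$. Set

$$\Delta_k=\Delta_{k-1}\cup\operatorname{supp}z^k,\qquad Q_k=\{z\in Q:z=z^k\text{ on }\Delta_k\}\subseteq Q_{k-1}.$$

If $z\in Q_k$, then $2z^k-z\in Q_k$. By convexity,

$$M_k\ge h(z)\ge2h(z^k)-h(2z^k-z)\ge M_k-2/k.$$

Hence $h$ is constant on $\bigcap_kQ_k$. Take $\Delta=\bigcup_k\Delta_k$, and let $z^0$ equal $z^k$ on each $\Delta_k$ and $0$ outside $\Delta$. $\square$

For the second lemma we recall the smooth variational principle [3, Theorem 2.6].

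**Theorem 4.1** (Borwein–Preiss). *Let $\Phi$ be a proper lower semicontinuous function, bounded below, on a Banach space. Let $p\ge1$ and $\kappa>0$. There are a convergent sequence $(v_n)$ and numbers $\mu_n\ge0$ with $\sum\mu_n=1$ such that $\Phi+\kappa\Theta$ attains its minimum, where*

$$\Theta(x)=\sum_n\mu_n|x-v_n|^p.$$

In the next statement, $H$ and $T$ are as in §3.1.

**Lemma 4.2.** *Let $F:H\to(-\infty,+\infty]$ be proper, convex, lower semicontinuous and bounded below. Suppose that $\operatorname{dom}F\subseteq2T+\rho\mathbb B_H$ for some $\rho>0$. Then there is $\bar x\in\operatorname{dom}F$ such that $\partial F(\bar x)\ne\emptyset$ and the set*

$$W=\{w\in H:F(\bar x+w)+F(\bar x-w)=2F(\bar x)\}$$

*is separable.*

*Proof of Lemma 4.2:*

*Step 1: choice of $\bar x$.*

Define the decreasing sequence $\tau_j\in(0,1)$ by $p\tau_j^{p-1}=4^{-j}$. Put

$$\psi_j(t)=\begin{cases}|t|^p,&|t|\le\tau_j,\\ \tau_j^p+4^{-j}(|t|-\tau_j),&|t|>\tau_j,\end{cases}\qquad\Psi(x)=\sum_{\gamma,j}\psi_j\big(x(\gamma,j)\big).$$

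Each $\psi_j$ is even, convex and $4^{-j}$-Lipschitz, and $0\le\psi_j(t)\le|t|^p$. Hence $\Psi$ is convex and $0\le\Psi\le|\cdot|^p$, so $\Psi$ is continuous. For $s\in2T$ and $|y|\le\rho$,

$$\Psi(s+y)\le\sum_{\gamma,j}4^{-j}|s(\gamma,j)|+\Psi(y)\le2+\rho^p.$$

Thus $F-\Psi$ is proper, lower semicontinuous and bounded below. Theorem 4.1 provides $\Theta$ and a minimizer $\bar x$ of

$$F-\Psi+2^{-p}\Theta. \tag{4.1}$$

Every subgradient of $\Psi$ at $\bar x$ is then a subgradient of $F+2^{-p}\Theta$ at $\bar x$. Since $\Theta$ is convex and continuous, the Moreau–Rockafellar theorem gives $\partial F(\bar x)\ne\emptyset$.

*Step 2: an inequality on $W$.*

By convexity of $F$, the equality defining $W$ may be replaced by the inequality $\le$. Hence $W$ is convex and symmetric.

Choose a countable set $\Delta\subset\Gamma$ such that $\bar x$ and all the $v_n$ are supported in $\Delta\times\mathbb N^*$. For $w\in H$ write $w=w'+w''$, where $w'$ is the restriction of $w$ to $\Delta\times\mathbb N^*$. By disjointness of supports,

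$$\Psi(\bar x\pm w)=\Psi(\bar x\pm w')+\Psi(w''),\qquad\Theta(\bar x\pm w)=\Theta(\bar x\pm w')+|w''|^p.$$

Let $M>0$ be a Lipschitz constant of $\Theta$ on $\bar x+\mathbb B_H$, and let $w\in W\cap\mathbb B_H$. Compare the values of (4.1) at $\bar x+w$ and at $\bar x-w$ with its value at $\bar x$, and add the two inequalities. The terms containing $F$ cancel. Since $\Psi(\bar x+w')+\Psi(\bar x-w')\ge2\Psi(\bar x)$, we obtain

$$\Psi(w'')\le2^{-p}\big(|w''|^p+M|w'|\big)\qquad\forall w\in W\cap\mathbb B_H. \tag{4.2}$$

*Step 3: $W$ is separable.*

Suppose not. Then $W\cap\mathbb B_H$ is not separable. The vectors $w'$ lie in the separable space $\ell_p(\Delta\times\mathbb N^*)$, so the set $\{w'':w\in W\cap\mathbb B_H\}$ is not separable either. There are therefore $\delta>0$ and an uncountable set $U\subseteq W\cap\mathbb B_H$ such that

$$|u''-v''|\ge2\delta\quad\text{for distinct }u,v\in U.$$

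Passing to an uncountable subset of $U$, we find an integer $J$ such that the restriction of each $u\in U$ to the coordinates with $j>J$ has norm at most $\delta/4$.

Take distinct $u,v\in U$, and put $w=(u-v)/2\in W\cap\mathbb B_H$. Then $|w''|\ge\delta$, and the restriction of $w''$ to the coordinates with $j\le J$ has norm at least $\frac34|w''|$. With $\tau=\tau_J$, we have $|\tau w(\gamma,j)|\le\tau_j$ whenever $j\le J$. Hence

$$\Psi(\tau w'')\ge(3/4)^p\,\tau^p\,|w''|^p.$$

Applying (4.2) to $\tau w$ now gives

$$\frac M2\,|u'-v'|=M|w'|\ge\big((3/2)^p-1\big)\,\tau^{p-1}\delta^p>0.$$

The lower bound does not depend on $u$ and $v$. So the vectors $u'$, $u\in U$, form an uncountable uniformly separated family in a separable space, which is impossible. $\square$

## 5. APPLICATIONS: NEAREST POINTS AND THE SUM RULE

A set is *proximinal* for a norm if every point of the space has a nearest point in it. Two familiar classes of closed convex sets can be made proximinal by renorming, in any Banach space. A closed subspace $Y$ is proximinal for the norm $\max(|x|,2\,\mathrm d(x,Y))$. A bounded symmetric closed convex body is proximinal for its own gauge. For general closed convex sets this is impossible.

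**Theorem 5.1.** *Let $X$ be a Banach space containing $\ell_1(\mathfrak c)$, for instance $X=\ell_\infty$. Then $X$ contains a closed convex cone and a nonempty bounded closed convex set, neither of which is proximinal for any equivalent norm on $X$.*

*Proof of Theorem 5.1:* We use the cone $K$ of Theorem 2.1 and the set $K\cap\mathbb B_X$.

Let $\|\cdot\|$ be an equivalent norm, with closed unit ball $D$. Choose $x\in\overline{K-D}\setminus(K-D)$. Then $\|x-k\|>1$ for all $k\in K$, while $\|x-k_m\|\to1$ for some bounded sequence $(k_m)$ in $K$. So $x$ has no nearest point in $K$.

Choose $t>0$ so small that $tk_m\in\mathbb B_X$ for all $m$. The $\|\cdot\|$-distance from $tx$ to $K\cap\mathbb B_X$ equals $t$, and it is not attained. $\square$

The second application concerns the sum rule for subdifferentials. Consider perturbations $g_i$ of two convex functions $f_i$ which satisfy, for some $\rho>0$,

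$$f_i(u)-\rho(1+|u|)\le g_i(u)\le f_i(u)+\rho(1+|u|)\qquad\forall u\in X,\ i=1,2. \tag{5.1}$$

This allows, in particular, the addition of any Lipschitz convex function.

**Theorem 5.2.** *Let $X$ be a Banach space which either contains $\ell_r(\Gamma)$ for some $1<r<\infty$ and some uncountable $\Gamma$, or is not reflexive. There are lower semicontinuous sublinear functions $f_1,f_2:X\to[0,+\infty]$, vanishing at $0$, with the following property. Whenever $g_1,g_2$ are lower semicontinuous convex functions satisfying (5.1) for some $\rho$, there is $u\in X$ such that*

$$\partial(g_1+g_2)(u)\ne\partial g_1(u)+\partial g_2(u).$$

The first case rests on Section 3. The second is an elementary consequence of James' theorem.

*Proof of Theorem 5.2:*

*Case 1: $X$ contains $\ell_r(\Gamma)$.*

Functions on a closed subspace may be extended by $+\infty$. By the Hahn–Banach theorem, the sum rule for the extensions implies the sum rule on the subspace. An equivalent renorming only changes $\rho$. We may therefore assume that $X=X_p^*$, where $1/p+1/r=1$.

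Let $f_i$ be the support function of the set $C_i$ of (3.1). Let $g_1,g_2$ satisfy (5.1), and put $g=g_1+g_2$. This function is proper, since it is finite at $0$.

If $\xi\in\operatorname{dom}g_i^*$, then (5.1) and positive homogeneity give $\langle\xi,\cdot\rangle\le f_i+\rho|\cdot|$. Thus

$$\operatorname{dom}g_i^*\subseteq C_i+\rho\mathbb B_{X_p}. \tag{5.2}$$

In the same way, $\pi(\operatorname{dom}g^*)\subseteq2T+2\rho\mathbb B_H$.

Since $C_2=-C_2$, relation (3.2) shows that every element of $\operatorname{dom}g$ annihilates $\ell_p(\Gamma)\times\{0\}$. Hence $g^*(y,x)=F(x)$ for a proper lower semicontinuous convex function $F$ on $H$, and $F\ge-g(0)$.

Let $\bar x$ and $W$ be given by Lemma 4.2. Choose $v\in\partial F(\bar x)$ and put $u=(0,v)\in X$. Then

$$\partial g(u)=\ell_p(\Gamma)\times G,\qquad G=\{x\in H:v\in\partial F(x)\}\ni\bar x.$$

The function $F-\langle v,\cdot\rangle$ is constant on $G$. Hence $\{w:\bar x\pm w\in G\}$ is contained in $W$, and so is separable.

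Suppose that $\partial g(u)=\partial g_1(u)+\partial g_2(u)$. By (5.2) and the symmetry of $C_2$, Lemma 3.1 applies to $A_1=\partial g_1(u)$ and $A_2=-\partial g_2(u)$. It shows that the same set is not separable, a contradiction.

*Case 2: $X$ is not reflexive.*

Choose $h\in X^*$ and $e\in X$ with $\langle h,e\rangle=1$. The hyperplane $Y=\operatorname{Ker}h$ is not reflexive. By James' theorem [11], some $\varphi\in Y^*$ of norm one does not attain its norm. The bounded closed convex sets

$$D_1=e+\mathbb B_Y,\qquad D_2=e+\{y\in2\mathbb B_Y:\langle\varphi,y\rangle=1\}$$

are disjoint, and there are $a_n\in D_1$ and $b_n\in D_2$ with $a_n-b_n\to0$.

The closed convex cones $K_i=\mathbb R_+D_i$ meet only at $0$. Let $f_i$ be their indicator functions. If (5.1) holds, then $\operatorname{dom}(g_1+g_2)=\{0\}$, so $\partial(g_1+g_2)(0)=X^*$.

On the other hand, any $\xi_i\in\partial g_i(0)$ satisfies $\langle\xi_i,\cdot\rangle\le\rho|\cdot|$ on $K_i$. If $\lambda h=\xi_1+\xi_2$, then

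$$\lambda=\langle\xi_1,a_n\rangle+\langle\xi_2,b_n\rangle+\langle\xi_2,a_n-b_n\rangle.$$

Letting $n\to\infty$ gives $\lambda\le2\rho(|e|+2)$. Hence $\partial g_1(0)+\partial g_2(0)\ne X^*$. $\square$

Thus, in the spaces covered by Theorem 5.2, *a qualification condition for the sum rule cannot in general be replaced by a perturbation of the data of the form (5.1), however large $\rho$ is allowed to be.*

## REFERENCES

[1] S. ADLY, E. ERNST and M. THÉRA, *On the closedness of the algebraic difference of closed convex sets*, LACO, Rapport de recherche 2003-02; J. Math. Pures Appl. **82** (2003), 1219–1249.

[2] J. M. BORWEIN and W. B. MOORS, *Stability of closedness of convex cones under linear mappings*, J. Convex Anal. **16** (2009), 699–705.

[3] J. M. BORWEIN and D. PREISS, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303** (1987), 517–527.

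[4] M. M. DAY, *Strict convexity and smoothness of normed spaces*, Trans. Amer. Math. Soc. **78** (1955), 516–528.

[5] R. DEVILLE, G. GODEFROY and V. ZIZLER, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[6] J. DIESTEL, H. JARCHOW and A. TONGE, *Absolutely Summing Operators*, Cambridge University Press, 1995.

[7] J. DIEUDONNÉ, *Sur la séparation des ensembles convexes*, Math. Ann. **163** (1966), 1–3.

[8] S. T. DINH and T. S. PHAM, *Stability of closedness of closed convex sets under linear mappings*, arXiv:2001.07896.

[9] M. EDELSTEIN and A. C. THOMPSON, *Some results on nearest points and support properties of convex sets in $c_0$*, Pacific J. Math. **40** (1972), 553–560.

[10] E. ERNST and M. THÉRA, *On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces*, Math. Program. **117** (2009), 149–161.

[11] R. C. JAMES, *Characterizations of reflexivity*, Studia Math. **23** (1964), 205–216.

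[12] V. KADETS, G. LÓPEZ, M. MARTÍN and D. WERNER, *Equivalent norms with an extremely nonlineable set of norm attaining functionals*, arXiv:1709.01756.

[13] R. KAUFMAN, *Descriptive theory of nearest points in Banach spaces*, Illinois J. Math. **54** (2010), 1157–1162.

[14] C. J. READ, *Banach spaces with no proximinal subspaces of codimension 2*, arXiv:1307.7958.
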